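\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{I_{\rm c}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}
\title{Minimal Dissipation of Feedback Control with Finitely Many States and Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second law with feedback control, $\av{\sigma}+\av{\Ic}\geq 0$, is saturated by quasi-static protocols. We determine how far it can be improved for a Markov jump system with $d$ states, all even under time reversal, whose control parameter is switched a fixed number $k$ of times per measurement. The sensor is a fixed finite channel of capacity $C$, and its connection to the system may change between measurements. If a long run uses at least a fraction $\theta\in(0,1)$ of the capacity, the least value of $\av{\sigma}+\av{\Ic}$ per measurement is $[\kappa(\theta)+o(1)]C^2/(k\ln^2 d)$ as $d\to\infty$. The function $\kappa$ is the same for all sensors and is given explicitly by the ground state of a square well. For symmetric sensors we also obtain the maximum work to the next order: in units of $k_{\rm B}T$ per measurement, it falls short of $C$ by $2\pi^2C^2/[k(\ln d+3\ln\ln d+O(1))^2]$. A many-box Szilard engine and a feedback-controlled ratchet illustrate the results.
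\end{abstract}

\maketitle

\section{Introduction}

Ever since Szilard's one-particle engine~\cite{Szilard}, information about a thermal system has been regarded as a resource for work. When measurement and feedback are repeated, the value of this resource is limited by the generalized second law
\begin{equation}
\av{\sigma}+\av{\Ic}\geq 0 .
\label{SU}
\end{equation}
Here $\sigma$ is the entropy production, and $\Ic$ is the sum of the conditional mutual informations gained by the measurements, also known as the transfer entropy. Sagawa and Ueda~\cite{SU} established (\ref{SU}) for non-Markovian measurements and several heat baths, extending Refs.~\cite{CaoFeito,HV}. We call its left-hand side the \textit{dissipation}.

The two examples of Ref.~\cite{SU} use different kinds of control. In the first, a Szilard engine with a noisy sensor, the measurement is followed by a quasi-static protocol and the dissipation vanishes (see also Ref.~\cite{HP}). In the second, a ratchet, each measurement is followed by one sudden switching of the potential, as in the experiment of Ref.~\cite{Toyabe}. One may therefore ask how small the dissipation can be with the second kind of control, if the engine is otherwise designed freely.

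Two lines of research bear on this question. The first concerns feedback itself. Inequality (\ref{SU}) has been refined by subtracting the information that a given protocol cannot use~\cite{Ashida,RuizPino}. Optimal feedback has been found for a two-level system~\cite{Bauer}, and for a harmonic trap that equilibrates between sudden switchings~\cite{Mottes}. Reference~\cite{Mottes} also formulates the latter problem for general state spaces as a Bellman recursion, without solving it there.

The second concerns finite-size effects. Reeb and Wolf~\cite{RW1,RW2} bounded the relative entropy of two distributions on $d$ points by their entropy difference, and deduced corrections of order $1/\ln^2 d$ for stepwise equilibration and for Landauer's principle. Lipka-Bartosik and Perarnau-Llobet~\cite{LP} attained this order for erasure: with a specially designed reservoir of $m$ qubits, one bit is erased with entropy production close to $2\pi^2/m^2$.

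In this paper, we find the least dissipation of Markov jump engines with $d$ states and $k$ switchings per measurement, for fixed $k$, large $d$, and long runs. The sensor is any finite channel of capacity $C>0$, and it may be connected to the system differently at each measurement. If a fraction $\theta$ of the capacity is to be used, the answer per measurement is asymptotically $\kappa(\theta)C^2/(k\ln^2 d)$, with $\kappa$ given by Eq.~(\ref{kappa}) below. The Reeb--Wolf inequality would give $2\theta^2$ in place of $\kappa(\theta)$. That value is too small for every $\theta$, by a factor that tends to $\pi^2$ as $\theta\to1$. For symmetric sensors, including the one in the Szilard engine of Ref.~\cite{SU}, we also determine the maximum work per measurement up to $O(1/\ln^3 d)$.

The remaining sections proceed in the following order.

In Sec.~II, we define the engines and express the dissipation through relative entropies.

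In Sec.~III, we derive an inequality for a single cycle, on which both of our lower bounds rest.

In Sec.~IV, we prove the first main result, the trade-off between information and dissipation.

In Sec.~V, we prove the second main result, the maximum work for symmetric sensors.

In Sec.~VI, we return to the Szilard engine and the ratchet.

In Sec.~VII, we summarize the results and their limitations.

In Appendix A, we prove three estimates used in Sec.~V.

\section{Stepwise Feedback Control}

This section specializes the framework of Ref.~\cite{SU} and fixes the notation. We write $H$ for the Shannon entropy and $D(\cdot\|\cdot)$ for the relative entropy, both in nats.

\subsection{Dynamics}

An \textit{engine} is a system with at most $d$ states, all even under time reversal, together with rules for measuring and controlling it. It runs for $N$ cycles $n=0,\dots,N-1$. A cycle consists of one measurement, with outcome $y_n$, followed by $k$ \textit{stages}. Let $x_n$ be the state at the $n$th measurement, $X_n$ the trajectory up to that time, and $Y_n:=(y_0,\dots,y_n)$. The final state is $x_N$.

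The control parameter is switched at the start of each stage and is then held constant. During the stage the system is a Markov jump process whose rates obey local detailed balance with one or several heat baths. The rates and the duration are arbitrary functions of $Y_n$. We include the limiting case of complete thermalization with one bath, in which infinite energies (hard walls) are allowed.

As in Ref.~\cite{SU}, the entropy production is
\begin{equation}
\sigma:=-\ln P_0^\dagger[x_N|Y_{N-1}]+\ln P_0[x_0]-\sum_i\beta_iQ_i ,
\end{equation}
where $Q_i$ is the heat absorbed from bath $i$, $P_0$ is the initial distribution, and $P_0^\dagger$ is an arbitrary initial distribution for the backward process. With one bath and canonical $P_0$ and $P_0^\dagger$, we have $\sigma=\beta(W-\Delta F)$, where $W$ is the work done on the system. The controller may have any amount of memory, and its own operating cost is not part of $\sigma$.

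\subsection{Measurement}

The \textit{sensor} is a memoryless channel $K(y|a)$ with finitely many inputs $a$, a finite set $\cY$ of possible outcomes, and capacity $C>0$. It has no back-action. The \textit{wiring} is the rule that chooses the input in cycle $n$. It may be random, and it may depend on $n$, $X_n$, and $Y_{n-1}$, so that non-Markovian measurements are included. In all cases
\begin{equation}
\av{\Ic}=\sum_n I(X_n:y_n|Y_{n-1})\leq NC .
\end{equation}

Let $P^*$ be a capacity-achieving input distribution and $q^*$ its output distribution. It is known~\cite{Gallager} that $q^*>0$ and that $D(K(\cdot|a)\|q^*)\leq C$, with equality whenever $P^*(a)>0$. We put $R:=\max_{a,y}K(y|a)/q^*(y)$.

Our constructions use random wirings. If $p$ is a distribution and the inputs $f(x)$ are drawn independently from $P^*$, then bounding $D$ by the $\chi^2$ divergence gives
\begin{equation}
\E\, D\Bigl(\sum_xp(x)K(\cdot|f(x))\,\Big\|\,q^*\Bigr)\leq R\sum_xp(x)^2 .
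\label{chi2}
\end{equation}

\subsection{Entropy Balance}

We condition on $Y_{n-1}$, and denote the remaining average over $y_n$ by $\E_n$. Let $p_n$ be the distribution of $x_n$, and let $K_x$ be that of $y_n$ given $x_n=x$. Each $K_x$ is a mixture of rows of $K$. The outcome has distribution $q:=\sum_xp_n(x)K_x$, and the posterior is
\begin{equation}
\rho_n(x)=p_n(x)e^{\iota},\qquad \iota:=\ln\frac{K_x(y_n)}{q(y_n)} .
\label{Bayes}
\end{equation}
Let $\E_x$ be the average over $y_n\sim K_x$, and put
\begin{equation}
\bar\iota_x:=\E_x\iota=D(K_x\|q),\qquad i_n:=\sum_xp_n(x)\bar\iota_x .
\end{equation}
Since $e^{|\iota|}\leq e^\iota+e^{-\iota}$ and $K_x(y)\leq1$, we have
\begin{equation}
\sum_xp_n(x)\,\E_xe^{|\iota|}\leq|\cY|+1 .
\label{moment}
\end{equation}

Suppose that a stage takes the distribution $r$ to $r'$. Then
\begin{equation}
H(r')-H(r)-\sum_i\beta_i\av{Q_i}_{\rm stage}\geq D(r\|r'),
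\label{SS}
\end{equation}
with equality for complete thermalization. This bound is due to Shiraishi and Saito~\cite{SS}. To see that it covers several baths, consider the first half of the stage. By the detailed fluctuation theorem~\cite{Seifert}, its entropy production is the relative entropy between the forward paths and the reversed backward paths. The backward paths start from the midpoint distribution and obey the same rates, so they end in $r'$. Keeping only the initial point of the forward path leaves $D(r\|r')$. The second half produces non-negative entropy.

Let $r_0=\rho_n,r_1,\dots,r_k=p_{n+1}$ be the distributions, given $Y_n$, at the boundaries of the stages, and define
\begin{equation}
\cD_n:=\sum_{j=1}^kD(r_{j-1}\|r_j).
\end{equation}
We sum (\ref{SS}) over all stages, and use $\E_nH(\rho_n)=H(p_n)-i_n$ and $\av{-\ln P_0^\dagger}\geq\av{H(p_N)}$. This gives the first of the inequalities
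\begin{equation}
\av{\sigma}\geq\sum_n\av{\cD_n}-J,\qquad \av{\Ic}\geq J,\qquad\text{where } J:=\sum_n\av{i_n}.
\label{balance}
\end{equation}
The second holds because $x_n$ is part of $X_n$.

We call an engine \textit{thermalizing} if it has one bath, $P_0$ and $P_0^\dagger$ are canonical, every stage is a complete thermalization, and the wiring depends only on $n$ and $x_n$. Such an engine meets the assumption of Ref.~\cite{SU} that the measurement does not depend on earlier outcomes. For it, both relations in (\ref{balance}) are equalities. It is specified by its wiring and its canonical distributions. We may shift the energies so that the free energy is always zero, and then $-k_{\rm B}T\av{\sigma}$ is the mean extracted work.

\section{Surprisal Potential}

We call $s_x:=-\ln p_n(x)$ the surprisal of state $x$. By Eq.~(\ref{Bayes}), a measurement lowers it by $\iota$. To follow this motion, we choose a bounded function $u$ on the real line and define the potential
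\begin{equation}
U(p):=\sum_xp(x)\,u(-\ln p(x)),
\end{equation}
where empty states contribute zero. We assume that there are a positive function $b$ and a constant $c_0$ such that
\begin{equation}
|u^{(j)}|\leq c_0\,b^{(j+1)/2}\quad(j=0,1,2,3),\qquad |b'|\leq b/8,
\label{slow}
\end{equation}
and that $\sup b$ is sufficiently small. In this section, that threshold and all constants depend only on $c_0$ and $k$.

\subsection{Relaxation}

Let $\ell(w,w'):=w\ln(w/w')-w+w'$. Then $D(r\|r')=\sum_x\ell(r(x),r'(x))$ and $\ell(w,w')\geq(\sqrt w-\sqrt{w'})^2$. We claim that, for some constant $c$ and all non-negative numbers $w_0,\dots,w_k$,
\begin{equation}
\sum_{j=1}^k\ell(w_{j-1},w_j)+w_ku(-\ln w_k)\geq w_0\,v(-\ln w_0),
\label{relax}
\end{equation}
where
\begin{equation}
v:=u-\frac k2u^2+\alpha u^3+kuu'-cb^2,\qquad\alpha:=\frac{k^2}4+\frac k{12}.
\end{equation}

If $w_0=0$, the sum in (\ref{relax}) is at least $w_k/k\geq w_k\sup|u|$, which proves the claim. If $w_0>0$, we may assume that all $w_j$ are positive, since otherwise the sum is infinite. Write $w_0=e^{-s}$ and $w_j=w_0e^{A_j}$, with $A_j=\tau_1+\dots+\tau_j$. The left-hand side of (\ref{relax}) is then $w_0[u(s)+\Gamma(\tau)]$, where
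\begin{equation}
\Gamma(\tau):=\sum_je^{A_{j-1}}(e^{\tau_j}-1-\tau_j)+e^{A_k}u(s-A_k)-u(s).
\end{equation}
Since $\Gamma(0)=0$, it suffices to bound $\Gamma$ from below on the set where $\Gamma\leq0$. On this set,
\begin{equation}
\mathcal H:=\sum_j\bigl(e^{A_j/2}-e^{A_{j-1}/2}\bigr)^2\leq|e^{A_k}u(s-A_k)-u(s)| .
\label{Hell}
\end{equation}
Because $|e^{A_j/2}-1|\leq\sqrt{k\mathcal H}$, the right-hand side is at most $(3+2k\mathcal H)\sup|u|$. Hence $\mathcal H$ is small, and all $|A_j|\leq1$. The left-hand side of (\ref{Hell}) is then at least $|\tau|^2/(4e)$, and the right-hand side is $O(|\tau|\sqrt b)$. Thus $|\tau|=O(\sqrt b)$, where $b=b(s)$. Taylor expansion gives
\begin{equation}
\Gamma=\frac{|\tau|^2}2+A_ku+\Bigl[\sum_j\Bigl(\frac{\tau_j^3}6+\frac{A_{j-1}\tau_j^2}2\Bigr)+\frac{A_k^2u}2-A_ku'\Bigr]+O(b^2).
\end{equation}
Put $\tau_j=-u+\tau_j'$. The first two terms equal $-ku^2/2+|\tau'|^2/2$, and the bracket equals $\alpha u^3+kuu'+O(|\tau'|b)$. Since $|\tau'|^2/2-O(|\tau'|b)\geq-O(b^2)$, we obtain (\ref{relax}).

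\subsection{One Full Cycle}

We sum (\ref{relax}) over the states and average over $y_n$. The result is
\begin{equation}
\E_n[\cD_n+U(p_{n+1})]-U(p_n)\geq\sum_xp_n(x)\bigl[\E_xv(s_x-\iota)-u(s_x)\bigr].
\label{cycle}
\end{equation}
Condition (\ref{slow}) implies $b(s+t)^2\leq b(s)^2e^{|t|/4}$. Taylor's theorem therefore gives
\begin{equation}
\E_xv(s-\iota)-u(s)=\Psi(s;\bar\iota_x,\E_x\iota^2)+O\bigl(b^2\,\E_xe^{|\iota|/2}\bigr),
\label{Taylor}
\end{equation}
where
\begin{equation}
\Psi(s;\iota_1,\iota_2):=-\iota_1u'-\frac k2u^2+\alpha u^3+k(1+\iota_1)uu'+\frac{\iota_2}2u'' .
\label{Psi}
\end{equation}

The number of states enters the lower bounds through a single fact. The states with $s_x>L$ have total probability at most $de^{-L}$, which equals $1/\ln^3d$ when $L$ is
\begin{equation}
L_d:=\ln d+3\ln\ln d .
\end{equation}

Table~I collects the symbols introduced so far.

\begin{table}[htbp]
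\begin{tabular}{|c|l|}
\hline
$d,\ k,\ N$ & Numbers of states, of stages per cycle, and of cycles.\\
\hline
$K,\ C$ & Sensor and its capacity.\\
\hline
$p_n,\ \rho_n$ & Conditional distributions before and after measurement $n$.\\
\hline
$s_x,\ \iota$ & Surprisal of state $x$, and its decrease by the measurement.\\
\hline
$i_n,\ J$ & Information on the current state, and its mean total.\\
\hline
$\cD_n$ & Sum of the relative entropies of the stages in cycle $n$.\\
\hline
$U,\ u,\ b$ & Surprisal potential, its profile, and the scale of the profile.\\
\hline
\end{tabular}
\caption{Notation.}
\end{table}

\section{Trade-off between Information and Dissipation}

We now state and prove the first main result, which holds for an arbitrary sensor.

\subsection{Second Law with a Finite-Size Correction}

For $0<\theta<1$, we define $\varphi\in(0,\pi/2)$ and $\kappa(\theta)$ by
\begin{equation}
1-\theta=\frac{\cos^2\varphi}{1+\varphi\tan\varphi},\qquad
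\kappa(\theta):=\frac{8\varphi^3\tan\varphi}{1+\varphi\tan\varphi}.
\label{kappa}
\end{equation}
Both are continuous and increasing in $\theta$.

\medskip
\noindent\textbf{Theorem 1.} \textit{Fix the sensor, $k$, $\theta\in(0,1)$, and $\delta>0$. For all sufficiently large $d$ and all $N\geq\ln^2d$, every engine with $\av{\Ic}\geq\theta NC$ satisfies}
\begin{equation}
\av{\sigma}+\av{\Ic}\geq[\kappa(\theta)-\delta]\,\frac{NC^2}{k\ln^2d},
\label{lower1}
\end{equation}
\textit{and some thermalizing engine with $\av{\Ic}\geq\theta NC$ satisfies}
\begin{equation}
\av{\sigma}+\av{\Ic}\leq[\kappa(\theta)+\delta]\,\frac{NC^2}{k\ln^2d}.
\label{upper1}
\end{equation}
\medskip

Thus non-Markovian measurements, outcome-dependent wiring, incomplete relaxation, and additional baths give no advantage at this order.

The function $\kappa$ has a simple meaning. Let $\psi$ be the function with $\int\psi^2dt=1$ and
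\begin{equation}
\psi(t)\propto
\begin{cases}
\cos(2\varphi t)&(|t|\leq1/2),\\
\cos\varphi\;e^{-2\varphi(|t|-1/2)\tan\varphi}&(|t|>1/2).
\end{cases}
\label{psi}
\end{equation}
Before normalization, the integrals of $\psi^2$ over the whole line and over $|t|>1/2$ are $(1+\varphi\tan\varphi)/(2\varphi\tan\varphi)$ and $\cos^2\varphi/(2\varphi\tan\varphi)$, and the integral of $\psi'^2$ is $2\varphi^2$. Hence
\begin{equation}
\int_{-1/2}^{1/2}\psi^2dt=\theta,\qquad 2\int\psi'^2dt=\kappa(\theta).
\label{well}
\end{equation}
Since $\psi$ is the ground state of a square well, $\kappa(\theta)/2$ is the least kinetic energy $\int\psi'^2dt$ of a wave function that has probability $\theta$ in a unit interval.

For comparison, Theorems 1 and 2 of Ref.~\cite{RW1} give $D(r\|r')\geq[2-o(1)][H(r)-H(r')]^2/\ln^2d$ for a fixed entropy difference, through a bound that is convex in that difference. For long runs, this leads to (\ref{lower1}) with $2\theta^2$ in place of $\kappa(\theta)$. We have $\kappa(\theta)>2\theta^2$ for every $\theta$, because $\theta<\sup\psi^2\leq(\int\psi'^2dt)^{1/2}$. The ratio $\kappa/2\theta^2$ tends to $1$ as $\theta\to0$ and to $\pi^2$ as $\theta\to1$. The last part of the capacity is expensive:
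\begin{equation}
\kappa(\theta)=2\pi^2-[12\pi+o(1)]\Bigl(\frac{\pi(1-\theta)}2\Bigr)^{1/3}\qquad(\theta\to1).
\end{equation}
For example, $\kappa(0.5)\approx0.77$, $\kappa(0.9)\approx5.3$, and $\kappa(0.99)\approx11.7$, while $2\pi^2\approx19.7$.

In the rest of this section, constants may depend on $K$, $k$, $\theta$, and $\delta$, but not on $d$, $N$, or the engine.

\subsection{Lower Bound}

\textit{Step 1: Choice of the potential.} Let $L:=L_d$ and $\mu:=8C^2\varphi^2/(kL^2)$. We take $u(s)=\hat u(s/L)/L$, where $\hat u$ is a fixed smooth function of compact support with
\begin{equation}
\hat u(z)=\frac{4C\varphi}k\tan[\varphi(1-2z)]\qquad(0\leq z\leq1).
\end{equation}
Condition (\ref{slow}) holds with $b=L^{-2}$. Define
\begin{equation}
\omega(s):=\sec^2\varphi-\sec^2[\varphi(1-2s/L)]\qquad(0\leq s\leq L),
\end{equation}
and $\omega(s):=0$ for $s>L$. This function is non-negative and bounded, and its Lipschitz constant is $O(1/L)$. On $[0,L]$ we have
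\begin{equation}
-\bar\iota_xu'-\frac k2u^2=\mu+\mu(\sec^2\varphi-\omega)\Bigl(\frac{\bar\iota_x}C-1\Bigr).
\end{equation}
By (\ref{moment}), all other terms of (\ref{Taylor}) contribute $O(L^{-3})$ to (\ref{cycle}). So do the states with $s_x>L$, by (\ref{moment}) and the Cauchy--Schwarz inequality. Therefore
\begin{equation}
\E_n[\cD_n+U(p_{n+1})]-U(p_n)\geq\mu\Bigl[1-\Bigl(1-\frac{i_n}C\Bigr)\sec^2\varphi-\frac{e_n}C\Bigr]-O(L^{-3}),
\label{step1}
\end{equation}
where $e_n:=\sum_xp_n(x)\,\omega(s_x)(\bar\iota_x-C)$.

\textit{Step 2: A speed limit for the surprisal.} The term $e_n$ can be positive, because $\bar\iota_x$ can exceed $C$ for individual states. We show that this cannot persist. We may assume that $\sum_n\av{\cD_n}\leq N\mu$. Otherwise (\ref{lower1}) follows at once from (\ref{balance}), since $8\varphi^2>\kappa$ and $L/\ln d\to1$.

Define
\begin{equation}
\Omega_n:=\sum_xp_n(x)\,\omega(s_x),\qquad\Omega_n^+:=\sum_x\rho_n(x)\,\omega(s_x).
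\end{equation}
If $\Omega_n>0$, let $q_\omega:=\sum_xp_n(x)\omega(s_x)K_x/\Omega_n$, so that $\Omega_n^+=\Omega_nq_\omega(y_n)/q(y_n)$. We have
\begin{equation}
\sum_xp_n(x)\omega(s_x)\bar\iota_x=\sum_xp_n(x)\omega(s_x)D(K_x\|q_\omega)+\Omega_nD(q_\omega\|q).
\end{equation}
The first term on the right is $\Omega_n$ times a mutual information across the sensor, so it is at most $\Omega_nC$. It follows that
\begin{equation}
e_n\leq\Omega_nD(q_\omega\|q)=\E_n[\Omega_n^+\ln\Omega_n^+]-\Omega_n\ln\Omega_n .
\label{speed}
\end{equation}
If $\Omega_n=0$, both ends of (\ref{speed}) vanish.

Next we compare $\Omega_n^+$ with $\Omega_{n+1}$. Replacing $\omega(s_x)$ by $\omega(-\ln\rho_n(x))$ in $\Omega_n^+$ causes a mean absolute error $O(1/L)$, by (\ref{moment}). The map $w\mapsto w\,\omega(-\ln w)$ has Lipschitz constant $O(1)$, and Pinsker's inequality gives $\|p_{n+1}-\rho_n\|_1\leq\sqrt{2k\cD_n}$. With our assumption on $\cD_n$ and Jensen's inequality, we find
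\begin{equation}
\sum_n\av{|\Omega_{n+1}-\Omega_n^+|}=O(N/L).
\end{equation}
The function $\Omega\ln\Omega$ is H\"older continuous with exponent $1/2$ on bounded intervals. Hence the sum of (\ref{speed}) telescopes up to an error $O(NL^{-1/2})$:
\begin{equation}
\sum_n\av{e_n}\leq O(1)+O(NL^{-1/2}).
\label{step2}
\end{equation}

\textit{Step 3: Summation.} We sum (\ref{step1}) over $n$, and use (\ref{step2}), $U=O(1/L)$, and $N\geq\ln^2d$. Together with (\ref{balance}), this gives
\begin{equation}
\av{\sigma}+\av{\Ic}\geq\av{\Ic}-J+N\mu\Bigl[1-\Bigl(1-\frac J{NC}\Bigr)\sec^2\varphi-O(L^{-1/2})\Bigr].
\end{equation}
For large $d$ the right-hand side decreases with $J$, so we may replace $J$ by its upper bound $\av{\Ic}$. We then use $\av{\Ic}\geq\theta NC$ and $8\varphi^2[1-(1-\theta)\sec^2\varphi]=\kappa(\theta)$, and obtain (\ref{lower1}).

\medskip
The same proof gives a bound in terms of the height of the potential. Suppose that the energies of a thermalizing engine with exactly $d$ states never spread over more than $L_0k_{\rm B}T$. Then all but a probability $L_0^{-3}$ has surprisal in $[\ln d-L_0,\ln d+3\ln L_0]$. After translating $u$ and $\omega$ to this interval, we obtain (\ref{lower1}) with $L_0$ in place of $\ln d$, for large $L_0$, $N\geq L_0^2$, and any $d$.

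\subsection{An Engine that Attains the Bound}

We divide the states into blocks that are measured at staggered times, and give them the weights $\psi^2$. A squared-sine weight, which is the limit $\varphi\to\pi/2$ of (\ref{psi}), was used for erasure in Ref.~\cite{LP}.

\textit{Step 1: Blocks.} Fix a small $\delta'>0$ and let $n_0:=\lfloor(1-\delta')\ln d/C\rfloor$. We use $2n_0^2+1$ blocks, each with $M:=\lfloor d/(2n_0^2+1)\rfloor$ states. The blocks carry the distinct \textit{ages} $j=-n_0^2,\dots,n_0^2$. Every cycle increases each age by one, and the oldest block becomes the youngest.

Before a measurement, the block of age $j$ has probability $m_j\propto\psi(j/n_0)^2$ and an internal distribution $p^{(j)}$. Initially all internal distributions are uniform. A block is \textit{active} if $|j|<n_0/2$.

\textit{Step 2: Measurement.} For each $n$ and $x$ we draw an input $f_n(x)$ independently from $P^*$. This table is drawn once, before the run, and is known to the controller. If $x_n$ lies in an active block, the sensor receives $f_n(x_n)$. Otherwise it receives a fresh input from $P^*$ that is not recorded, so that $K_x=q^*$. Let $q_j$ be the outcome distribution given that $x_n$ lies in the block of age $j$.

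\textit{Step 3: Feedback.} At the first switching, each internal distribution is replaced by its Bayesian posterior, or is left unchanged if $q_j(y_n)=0$. The exception is the oldest block, whose internal distribution is reset to uniform. In stage $l=1,\dots,k$, the block of age $j$ is given probability $m_j^{(l)}:=m_j+(l/k)(m_{j+1}-m_j)$, with the ages read cyclically.

\textit{Step 4: Evaluation.} The posterior probability of a block is $m_jq_j(y_n)/q(y_n)$. The chain rule for relative entropy gives
\begin{align}
\E_n\cD_n&\leq\sum_jm_jD(q_j\|q)+\sum_{l=1}^kD(m^{(l-1)}\|m^{(l)})+m_{n_0^2}\ln M,
\label{blockD}\\
i_n&\geq\sum_{|j|<n_0/2}m_j\,[C-D(q_j\|q^*)] .
\label{blockI}
\end{align}
Since $q=\sum_jm_jq_j$, the first sum in (\ref{blockD}) is at most $\Delta_n:=\sum_jm_jD(q_j\|q^*)$. The last term is exponentially small in $n_0$. The middle sum is the usual cost of stepwise driving~\cite{Nulton}. As $\ln\psi$ is Lipschitz, we have $m_{j+1}/m_j=1+O(1/n_0)$ uniformly in $j$, and by (\ref{well}) this sum equals
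\begin{equation}
[1+O(1/n_0)]\sum_j\frac{(m_{j+1}-m_j)^2}{2km_j}=\frac{\kappa(\theta)+o(1)}{kn_0^2}.
\label{length}
\end{equation}
Similarly, the active blocks have total probability $\theta+o(1)$.

\textit{Step 5: The term $\Delta_n$.} We show that $\av{\Delta_n}=O(n_0^{-3})$ on average over the table. By (\ref{chi2}), it suffices to prove this bound for the mean of $\max_xp^{(j)}(x)$ in an active block.

Given the past, we average over the current table entries of all other blocks. The outcome then has distribution $(1-m_j)q^*+m_jq_j\leq(1+Rm_j)q^*$. Consider the table entries of our block and the outcomes during its current active period. Since $\sum_jm_j=1$, their joint law is at most $e^R$ times a reference law, in which the outcomes are independent of the table and of each other and have distribution $q^*$. We may therefore work with the reference law, and use the truncation argument of channel resolvability~\cite{HanVerdu}.

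Let $\Lambda_x$ be the product of the factors $K(y|f(x))/q^*(y)$ over the cycles that have elapsed in the active period. There are at most $n_0$ of them. Given the outcomes, the $\Lambda_x$ are independent with mean $1$. Moreover $p^{(j)}(x)=\Lambda_x/(M\bar\Lambda)$ whenever $\bar\Lambda:=\sum_x\Lambda_x/M$ is positive. Put $\Lambda_*:=M/n_0^6$ and $\epsilon_*:=\E[\Lambda_x;\Lambda_x>\Lambda_*]$. After tilting by $\Lambda_x$, we see that $\epsilon_*$ is the probability that a sum of at most $n_0$ independent bounded variables, each of mean $C$, exceeds $\ln\Lambda_*=\ln d-O(\ln n_0)$. By Hoeffding's inequality, it is exponentially small in $n_0$. Splitting each $\Lambda_x$ at $\Lambda_*$ gives
\begin{equation}
\E|\bar\Lambda-1|\leq\sqrt{\Lambda_*/M}+2\epsilon_*,\qquad
\E\max_x\Lambda_x/M\leq\Lambda_*/M+\epsilon_* .
\end{equation}
Hence $\E\max_xp^{(j)}(x)\leq\Pr(\bar\Lambda<1/2)+2\,\E\max_x\Lambda_x/M=O(n_0^{-3})$.

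\textit{Step 6: Choice of the table.} We fix a table with $\sum_n\av{\Delta_n}=O(Nn_0^{-3})$. The resulting engine is thermalizing. By (\ref{balance}) and (\ref{blockD})--(\ref{length}), it has $\av{\Ic}\geq[\theta-o(1)]NC$ and dissipation at most $N[\kappa(\theta)+o(1)]/(kn_0^2)$. We finally carry out the construction with a slightly larger $\theta$ and a small enough $\delta'$. Since $\kappa$ is continuous, this proves (\ref{upper1}).

\section{Maximum Work with a Symmetric Sensor}

We turn to the second main result. To maximize the work, one minimizes $\av{\sigma}$ itself, so that unused capacity counts as a loss. This is the singular end $\theta\to1$ of the trade-off, and we resolve it to one more order.

\subsection{Second-Order Correction}

A sensor is \textit{symmetric} if the rows of $K$ are permutations of each other, and so are its columns~\cite{CT}. Then $q^*$ is uniform, and $P^*$ may be taken uniform.

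\medskip
\noindent\textbf{Theorem 2.} \textit{Fix a symmetric sensor and $k$. There is a constant $c$ such that, for all sufficiently large $d$ and all $N$, every engine satisfies}
\begin{equation}
\av{\sigma}\geq-NC+\frac{2\pi^2C^2N}{k(\ln d+3\ln\ln d+c)^2}-1,
\label{lower2}
\end{equation}
\textit{and some thermalizing engine with finite energies satisfies}
\begin{equation}
\av{\sigma}\leq-NC+\frac{2\pi^2C^2N}{k(\ln d+3\ln\ln d-c)^2}.
\label{upper2}
\end{equation}
\medskip

The correction has the same form as the velocity shift of a pulled front with finitely many particles. There the leading term was found by Brunet and Derrida~\cite{BD}, and the term $3\ln\ln$ was predicted in Ref.~\cite{BDMM}. Our proof does not rely on that theory.

For a symmetric sensor, the variable $\ln[|\cY|K(y|a)]$ with $y\sim K(\cdot|a)$ has the same law for every $a$. We denote it by $\iota^*$. It is bounded and has mean $C$. Let $V$ be its second moment.

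\subsection{Refined Potential}

We now need a profile that cancels the terms of order $b^{3/2}$ in Eq.~(\ref{Psi}). Take parameters $B\in\mathbb R$, $u_0>0$, and $0<\mu\leq u_0^2$, and define
\begin{equation}
b:=\mu+\frac k2u^2,\qquad
F(u):=b-\alpha u^3+k\Bigl(\frac{1+C}C-\frac V{2C^2}\Bigr)ub+Bb^2 .
\end{equation}
Let $\zeta$ be a fixed smooth function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We define $u(s)$ by
\begin{equation}
Cu'=-\zeta(u/u_0)F(u),\qquad u(0)=u_0 .
\label{ODE}
\end{equation}
Then $|u|\leq2u_0$ and $b=O(u_0^2)$. For a given $B$, we take $u_0$ so small that $|B|\sqrt b\leq1$ and $b/2\leq F\leq2b$. Let $L$ be the point where $u(L)=-u_0$.

With constants that depend only on $K$ and $k$, we have
\begin{equation}
F=b+O(b^{3/2}),\qquad \frac{dF}{du}=ku+O(b),\qquad \frac{d^2F}{du^2}=O(1).
\end{equation}
The right-hand side of (\ref{ODE}) and its first two $u$-derivatives are thus $O(b)$, $O(\sqrt b)$, and $O(1)$. Differentiating (\ref{ODE}), we find $b'=O(b^{3/2})$ and $b''=O(b^2)$, and we see that (\ref{slow}) holds for small $u_0$. On $[0,L]$ we have $Cu'=-F$ and $u''=kub/C^2+O(b^2)$, so that
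\begin{equation}
\Psi(s;C,V)=\mu+Bb^2+O(b^2)\qquad(0\leq s\leq L).
\label{Riccati}
\end{equation}
The constants in (\ref{slow}) and (\ref{Riccati}) do not depend on $B$, $u_0$, or $\mu$. We may therefore choose first $B$, then $u_0$, and finally let $\mu\to0$.

Once $B$ and $u_0$ are fixed, $1/F$ is the sum of $1/b$, an odd function of $u$, and a remainder that is bounded uniformly in $\mu$. The odd part integrates to zero, which gives
\begin{equation}
L=C\int_{-u_0}^{u_0}\frac{du}{F(u)}=\pi C\sqrt{\frac2{k\mu}}+O(1).
\label{L}
\end{equation}

\subsection{Lower Bound}

The unused capacity can be written as $C-i_n=\sum_xp_n(x)g_x$, where
\begin{equation}
g_x:=[C-D(K_x\|q^*)]+D(q\|q^*)
\end{equation}
is a sum of two non-negative terms. We show that, for large $B$ and small $u_0$,
\begin{equation}
g_x+\E_xv(s_x-\iota)-u(s_x)\geq\mu\qquad\text{if } s_x\leq L .
\label{perstate}
\end{equation}

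By Pinsker's inequality, there is a constant $g_0\in(0,1)$ such that $g_x\leq g_0$ implies $q\geq q^*/2$ and $\ln(q/q^*)=O(\sqrt{g_x})$. If $g_x>g_0$, then (\ref{perstate}) holds because $v$, $u$, and $\mu$ are all $O(u_0)$.

Suppose that $g_x\leq g_0$. Then $\iota$ is bounded above and $\E_xe^{-\iota}\leq1$, so $\E_xe^{|\iota|/2}=O(1)$. Also $\bar\iota_x=C+O(\sqrt{g_x})$. The mean of $D(K(\cdot|a)\|K_x)$ over the mixture that defines $K_x$ is $C-D(K_x\|q^*)\leq g_x$. Hence some row of $K$ lies within $O(\sqrt{g_x})$ of $K_x$. Since $t\ln^2(|\cY|t)$ is H\"older continuous with exponent $1/2$ on $[0,1]$, we get $\E_x\iota^2=V+O(g_x^{1/4})$. By (\ref{Taylor}) and (\ref{Riccati}), the left-hand side of (\ref{perstate}) is at least
\begin{equation}
\mu+Bb^2+g_x-O\bigl(b^2+b\,g_x^{1/2}+b^{3/2}g_x^{1/4}\bigr)\geq\mu+[B-O(1)]b^2,
\end{equation}
where we used Young's inequality. This proves (\ref{perstate}).

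For $s_x>L$, the left-hand side of (\ref{perstate}) is at least $\mu-1$. We insert these bounds into (\ref{cycle}) and sum over $n$. With (\ref{balance}) and $|U|\leq2u_0\leq1/2$, we obtain
\begin{equation}
\av{\sigma}+NC\geq N(\mu-de^{-L})-1 .
\end{equation}
Let $\mu=2\pi^2C^2/[k(L_d+c_1)^2]$. By (\ref{L}), a large enough constant $c_1$ ensures $L\geq L_d$, and hence $de^{-L}\leq1/\ln^3d$. This term is absorbed by enlarging the constant, and (\ref{lower2}) follows.

\subsection{An Engine that Attains the Bound}

The blocks of Sec.~IV C are too coarse for this order. We instead move each energy level separately.

\textit{Step 1: Protocol.} State $x$ has energy $k_{\rm B}Ts_x$ with $s_x\in[0,L]$. In this subsection $s_x$ thus differs from the surprisal by $\ln Z$, where $Z:=\sum_xe^{-s_x}$. As before, we draw a table of independent uniform inputs $f_n(x)$, and the sensor receives $f_n(x_n)$. Given the outcome, let $\xi_x:=\ln[|\cY|K(y_n|f_n(x))]$, which may be $-\infty$. In stage $j=1,\dots,k$, the level of state $x$ is set to
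\begin{equation}
\Pi\bigl(s_x-\xi_x+ju(s_x)\bigr),
\label{rule}
\end{equation}
where $\Pi$ maps a number to the nearest point of $[0,L]$. Stage $k$ gives the levels of the next cycle. We take $u_0$ so small that $k|u|\leq1$ and $k|u'|\leq1$.

Until the last step, we average over the table. Let $\xi$ denote $\ln[|\cY|K(y|a)]$ for a uniform $a$. By symmetry, its law does not depend on $y$. We have $\E e^\xi=1$, and the law of $\iota^*$ is that of $\xi$ tilted by $e^\xi$. Given the past and $x_n$, the $\xi_x$ are independent. They are distributed as $\xi$, except that $\xi_{x_n}$ is distributed as $\iota^*$. Since $C>0$, the variable $\xi$ is not constant, and for small $u_0$
\begin{equation}
\eta:=e^{ku_0/2}\,\E e^{\xi/2}<1 .
\label{eta}
\end{equation}

\textit{Step 2: A single level.} Consider the Markov chain $s\mapsto\Pi(s-\xi+ku(s))$. Its update is continuous on the compact interval $[0,L]$, so it has a stationary law $\nu$. We write $\nu[\cdots]$ for the average under $\nu$, and define
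\begin{equation}
z:=d\,\nu[e^{-s}],\qquad h(s):=\sum_{j=1}^k\ell\bigl(e^{-(j-1)u(s)},e^{-ju(s)}\bigr).
\end{equation}
In Appendix A we fix $B<0$ and $u_0$, and prove that for large $L$
\begin{equation}
de^{-L}=O(zL^{-3}),\qquad
d\,\nu[e^{-3s/2}]=O(zL^{-3}),\qquad
d\,\nu[e^{-s}h]\leq z[\mu+O(L^{-3})].
\label{single}
\end{equation}
We choose $\mu=2\pi^2C^2/[k(L_d-c_1)^2]$. By (\ref{L}) and the first estimate, a large enough constant $c_1$ makes $z$ exceed any prescribed constant for all large $d$. The constants in (\ref{single}) do not depend on $c_1$.

The unnormalized weights of a level during one cycle are
\begin{equation}
w_0:=e^{-s+\xi},\qquad w_j:=e^{-\Pi(s-\xi+ju(s))}\quad(j=1,\dots,k).
\end{equation}
They are non-increasing in $s$ and non-decreasing in $\xi$, and they satisfy $w_j=O(e^{-s})$ and $w_{j-1}=O(w_j)$. Hence $G(s,\xi):=\sum_j\ell(w_{j-1},w_j)$ is $O(e^{-s})$.

If $\Pi$ acts trivially in all stages, then $G=e^{-s+\xi}h(s)$. If it acts at the upper end, all $w_j$ are $O(e^{-L})$, and so is $G$. It can act at the lower end only if $s\leq s_*:=\ln|\cY|+1$. By (\ref{single}), this event has $\nu$-probability $O(zL^{-3}/d)$. Since $u^2=O(h)$, the Cauchy--Schwarz inequality also gives $d\,\nu[e^{-s}|u|]=O(z/L)$. Thus, for independent $s\sim\nu$ and $\xi$,
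\begin{equation}
d\,\E G\leq z[\mu+O(L^{-3})],\qquad
d\,\E w_j\geq z[1-O(1/L)],\qquad
d\,\E w_j^2=O(zL^{-3}).
\label{weights}
\end{equation}

\textit{Step 3: Comparison with independent levels.} Let $\tilde s_x$ be $d$ independent stationary copies of the chain, driven by variables $\tilde\xi_x$. We start the engine from $s_x=\tilde s_x$. Since $\iota^*$ is stochastically larger than $\xi$, we can couple the two systems so that $\xi_x=\tilde\xi_x$ for $x\neq x_n$ and $\xi_{x_n}\geq\tilde\xi_{x_n}$, with the new $\tilde\xi_x$ independent of $x_n$ and of the past. By monotonicity, $s_x\leq\tilde s_x$ at all times.

It follows that $Z$ and $Z_j:=\sum_xw_j(s_x,\xi_x)$ are at least as large as the corresponding sums for the independent levels. A sum $S$ of independent non-negative variables $S_x$ obeys
\begin{equation}
\Pr(S\leq\E S-t)\leq\exp\Bigl(-\frac{t^2}{2\sum_x\E S_x^2}\Bigr),
\end{equation}
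as one sees from Chernoff's bound and $e^{-a}\leq1-a+a^2/2$ for $a\geq0$. We take $t=z/L$ and use (\ref{single}) and (\ref{weights}). In each cycle, outside an event whose probability is exponentially small in $L$, we then have
\begin{equation}
Z,\,Z_0,\dots,Z_k\geq z[1-O(1/L)].
\label{good}
\end{equation}

To bound the difference between the two systems, we define at the start of cycle $n$
\begin{equation}
\Theta_n:=\Bigl\langle\sum_{x:\,s_x\neq\tilde s_x}e^{-s_x/2}\Bigr\rangle,\qquad
\Xi_n:=\av{e^{-s_{x_n}/2}}=\Bigl\langle\frac1Z\sum_xe^{-3s_x/2}\Bigr\rangle .
\end{equation}
From (\ref{single}) and (\ref{good}) we get $\Xi_n\leq2\Theta_n/z+O(L^{-3})$.

Consider a level $x\neq x_n$. It can differ from its copy after the cycle only if it differed before and its new value is below $L$. The new value is then at least $s_x-\xi_x+ku(s_x)$, so by (\ref{eta}) its mean contribution shrinks by the factor $\eta$. The occupied level contributes $O(e^{-s_{x_n}/2})$. Therefore
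\begin{equation}
\Theta_{n+1}\leq\eta\Theta_n+O(\Xi_n)\leq[\eta+O(1/z)]\Theta_n+O(L^{-3}).
\end{equation}
We fix $c_1$ so that the last bracket is at most $(1+\eta)/2$. Since $\Theta_0=0$, we conclude that
\begin{equation}
\Theta_n,\ \Xi_n=O(L^{-3})\qquad\text{for all } n.
\label{close}
\end{equation}

\textit{Step 4: Evaluation.} The distributions in the cycle are $r_j(x)=w_j(s_x,\xi_x)/Z_j$. From $\ln t\leq t-1$ we obtain $D(r_{j-1}\|r_j)\leq\sum_x\ell(w_{j-1},w_j)/Z_{j-1}$. When (\ref{good}) fails, we use $\cD_n\leq k(L+\ln d)$ instead. Hence (\ref{weights}) and (\ref{close}) give
\begin{equation}
\av{\cD_n}\leq\frac{d\,\E G+O(\Theta_n+\Xi_n)}{z[1-O(1/L)]}+O(L^{-3})\leq\mu+O(L^{-3}).
\end{equation}
Here $C-i_n=D(q\|q^*)$, so (\ref{chi2}), (\ref{good}), and (\ref{close}) give
\begin{equation}
\av{C-i_n}\leq R\,\av{e^{-s_{x_n}}/Z}=O(L^{-3}).
\end{equation}
By (\ref{balance}), $\av{\sigma}\leq-NC+N[\mu+O(L^{-3})]$ on average over the table and the initial levels. Some fixed choice of them does at least as well, and it defines a thermalizing engine. Absorbing the error term into the constant proves (\ref{upper2}).

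\section{Examples}

We revisit the two examples of Ref.~\cite{SU}, now with one switching per measurement ($k=1$).

\subsection{Szilard Engine with Many Boxes}

A particle occupies one of $d$ boxes, whose energies can be set separately. In each cycle the sensor is asked whether the particle lies in a prescribed subset of the boxes, and it errs with probability $\varepsilon<1/2$. This is the binary symmetric channel, with
\begin{equation}
C=\ln2+\varepsilon\ln\varepsilon+(1-\varepsilon)\ln(1-\varepsilon).
\end{equation}
The quasi-static engine of Ref.~\cite{SU} extracts $k_{\rm B}TC$ per measurement from this sensor.

Rule (\ref{rule}) becomes the following, in units of $k_{\rm B}T$. A box that agrees with the answer is lowered by $\ln[2(1-\varepsilon)]$, and every other box is raised by $-\ln(2\varepsilon)$. Each level is then pushed toward the middle of the range by $u(s)$, and is clipped to $[0,L]$. By Theorem 2, this rule, with suitable subsets and initial levels, extracts in a long run
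\begin{equation}
k_{\rm B}T\Bigl[C-\frac{2\pi^2C^2}{(\ln d+3\ln\ln d+O(1))^2}\Bigr]
\end{equation}
per measurement. No engine with $d$ states and $k=1$ improves on it, except in the term $O(1)$.

For $\varepsilon=0$ and $d=2^m$, the loss is $2\pi^2k_{\rm B}T/(m+3\log_2m+O(1))^2$. Its leading term equals the cost of the erasure protocol of Ref.~\cite{LP}.

\subsection{Ratchet with a Fixed Sensor}

In the ratchet of Ref.~\cite{SU}, the sensor asks the same binary question in every cycle. We show that additional states cannot then close the gap to the capacity $\ln2$. This is why our engines change their wiring.

Suppose that $|\cY|=2$ and that $K_x$ depends on neither $n$ nor $Y_{n-1}$, as in any lattice version of that ratchet. Let $q_n$ be the distribution of $y_n$ given $Y_{n-1}$. Jensen's inequality gives
\begin{equation}
\ln q_{n+1}(y_n)\geq\sum_x\rho_n(x)\ln\frac{p_{n+1}(x)K_x(y_n)}{\rho_n(x)},
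\end{equation}
and hence $\av{i_n-\cD_n}\leq\av{H(q_n)+\ln q_{n+1}(y_n)}$. With $t:=1-q_{n+1}(y_n)$, we have $H(q_{n+1})+\ln q_{n+1}(y_n)=t\ln[(1-t)/t]$, which is less than $0.279$. Summing over $n$ and using (\ref{balance}), we obtain
\begin{equation}
-\av{\sigma}\leq\ln2+0.279\,(N-1)
\end{equation}
for every $d$. Such a ratchet thus converts at most about $40\%$ of a bit into work per measurement. The maximum of $t\ln[(1-t)/t]$ is already reached by a two-level system that is measured without error, and whose levels are exchanged whenever the upper one is occupied (compare Ref.~\cite{Bauer}).

\section{Conclusions}

We have determined how far the generalized second law (\ref{SU}) can be improved for Markov jump engines with $d$ states and a fixed number $k$ of switchings per measurement, when $d$ is large and the run is long.

In Sec.~IV, we showed that using a fraction $\theta$ of the capacity of a finite sensor costs asymptotically $\kappa(\theta)C^2/(k\ln^2d)$ per measurement, and that this cost is attained. The sensor enters only through $C$, because of the speed limit (\ref{step2}). In Sec.~V, we found the maximum work for symmetric sensors up to $O(1/\ln^3d)$ per measurement. In Sec.~VI, we saw that sudden switchings suffice to approach the work of the quasi-static Szilard engine, whereas a ratchet with a fixed error-free binary sensor stays far from it.

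Theorems 1 and 2 are asymptotic, and we have not estimated how large $d$ must be. The engines that attain the bounds address all their levels separately and need a large controller, whose cost we have not counted. We have also not determined the $\ln\ln d$ term for asymmetric sensors, where the second moment $V$ may depend on the input and the levels do not move independently.

\appendix

\section{Stationary Law of a Single Level}

Here we prove the estimates (\ref{single}). For a function $\phi$, define
\begin{equation}
\cT\phi(s):=e^{-ku(s)}\,\E\,\phi(s-\iota^*+ku(s)).
\end{equation}
Let $s\sim\nu$ and $t:=s-\xi+ku(s)$. Put $\Phi(s):=e^{-s}\phi(s)$ and $\Phi(\infty):=0$. Tilting by $e^\xi$ gives $\E[\Phi(t)|s]=e^{-s}\cT\phi(s)$. Since $\Pi(t)$ also has law $\nu$, we obtain
\begin{equation}
\nu[e^{-s}(\phi-\cT\phi)]=\E[\Phi(\Pi(t))-\Phi(t)].
\label{stat}
\end{equation}
We will apply this identity to three test functions.

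\textit{Choice of the parameters.} Taylor expansion gives
\begin{align}
h&=\frac k2u^2-\Bigl(\frac k6+\frac{k(k-1)}4\Bigr)u^3+O(b^2),\\
\cT u-u&=-Cu'-ku^2+\frac{k^2}2u^3+k(1+C)uu'+\frac V2u''+O(b^2).
\end{align}
The sum of these expressions is $\Psi(s;C,V)+O(b^2)$. By (\ref{Riccati}), we can fix $B<0$ so that
\begin{equation}
h+\cT u-u\leq\mu\qquad\text{on }[0,L].
\label{super}
\end{equation}

On $[0,L]$ we also have $-Cb'=kuF=kub+O(b^2)$. It follows that
\begin{equation}
\cT b-b=O(b^2),\qquad\cT(ub)-ub=b^2+O(b^{5/2}).
\end{equation}
Let $\phi_\pm:=b(1\mp B'u)$. We fix a large constant $B'$, and then a small $u_0$, so that
\begin{equation}
\cT\phi_+\leq\phi_+-b^2,\qquad\cT\phi_-\geq\phi_-\qquad\text{on }[0,L],
\label{pm}
\end{equation}
and so that $b/2\leq\phi_\pm\leq2b$ and $|(\ln\phi_\pm)'|\leq1/4$ everywhere. From now on, constants may depend on $u_0$.

\textit{Low levels.} Take $\phi=\phi_+$. Then $\Phi$ is positive and decreasing, so the right-hand side of (\ref{stat}) is at most $\Phi(L)$. By (\ref{pm}), $\nu[e^{-s}b^2]=O(e^{-L})$. Since $(b^{-1/2})'=O(1)$ and $b(0)\geq ku_0^2/2$, we have $b^{-1/2}=O(1+s)$, and hence $e^{-s/2}=O(b^2)$. Therefore
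\begin{equation}
\nu[e^{-3s/2}]=O(e^{-L}).
\label{A1}
\end{equation}
In particular, the event $t<0$, which requires $s\leq s_*$, has probability $O(e^{-L})$. We also note that $t\geq-s_*$ always holds.

\textit{Cost of the drift.} Take $\phi=u$. The events $t>L$ and $t<0$ each contribute $O(e^{-L})$ to the right-hand side of (\ref{stat}). With (\ref{super}), this gives
\begin{equation}
\nu[e^{-s}h]\leq\mu\,\nu[e^{-s}]+O(e^{-L}).
\label{A2}
\end{equation}

\textit{Total weight.} By (\ref{eta}), $\E e^{-t/2}\leq\eta\,\nu[e^{-s/2}]$. Stationarity then implies
\begin{equation}
\E[e^{-L/2}-e^{-t/2};\,t>L]\geq(1-\eta)\,\nu[e^{-s/2}]\geq(1-\eta)e^{-L/2}.
\label{top}
\end{equation}
Now take $\phi(s)=s\phi_-(s)$. By (\ref{pm}), $\phi-\cT\phi\leq O(b)$ on $[0,L]$. For large $L$, the logarithmic derivative of $\Phi$ is at most $-1/2$ beyond $L$. Hence $\Phi(L)-\Phi(t)\geq\Phi(L)(1-e^{-(t-L)/2})$ for $t>L$. By (\ref{top}), the right-hand side of (\ref{stat}) is at least $(1-\eta)\Phi(L)-O(e^{-L})$, where $\Phi(L)\geq ku_0^2Le^{-L}/4$. We conclude that $Le^{-L}=O(\nu[e^{-s}b])$.

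On the other hand, $b=\mu+O(h)$, so (\ref{A2}) gives $\nu[e^{-s}b]=O(\mu\,\nu[e^{-s}]+e^{-L})$. Since $\mu=O(L^{-2})$, we find for large $L$ that
\begin{equation}
e^{-L}=O\bigl(L^{-3}\,\nu[e^{-s}]\bigr).
\label{A3}
\end{equation}
This factor $L^3$ is the origin of the term $3\ln\ln d$ in (\ref{upper2}). Multiplying (\ref{A3}) by $d$ gives the first estimate in (\ref{single}). The other two then follow from (\ref{A1}) and (\ref{A2}).

\begin{thebibliography}{99}
\bibitem{Szilard} L. Szilard, Z. Phys. \textbf{53}, 840 (1929).
\bibitem{SU} T. Sagawa and M. Ueda, \textit{Nonequilibrium thermodynamics of feedback control}, Phys. Rev. E \textbf{85}, 021104 (2012); arXiv:1105.3262.
\bibitem{CaoFeito} F. J. Cao and M. Feito, Phys. Rev. E \textbf{79}, 041118 (2009).
\bibitem{HV} J. M. Horowitz and S. Vaikuntanathan, Phys. Rev. E \textbf{82}, 061120 (2010).
\bibitem{HP} J. M. Horowitz and J. M. R. Parrondo, New J. Phys. \textbf{13}, 123019 (2011).
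\bibitem{Toyabe} S. Toyabe, T. Sagawa, M. Ueda, E. Muneyuki, and M. Sano, Nat. Phys. \textbf{6}, 988 (2010).
\bibitem{Ashida} Y. Ashida, K. Funo, Y. Murashita, and M. Ueda, Phys. Rev. E \textbf{90}, 052125 (2014).
\bibitem{RuizPino} N. Ruiz-Pino, L. Bellon, and A. Prados, \textit{When trajectory-based bounds fail: information thermodynamics under noisy feedback}, arXiv:2607.27299.
\bibitem{Bauer} M. Bauer, A. C. Barato, and U. Seifert, \textit{Optimized finite-time information machine}, J. Stat. Mech. (2014) P09010; arXiv:1406.1030.
\bibitem{Mottes} F. Mottes and M. P. Brenner, \textit{Optimal feedback control under stepwise equilibration and partial observation}, arXiv:2607.21523.
\bibitem{RW1} D. Reeb and M. M. Wolf, \textit{Tight bound on relative entropy by entropy difference}, IEEE Trans. Inf. Theory \textbf{61}, 1458 (2015); arXiv:1304.0036.
\bibitem{RW2} D. Reeb and M. M. Wolf, New J. Phys. \textbf{16}, 103011 (2014).
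\bibitem{LP} P. Lipka-Bartosik and M. Perarnau-Llobet, \textit{Minimizing dissipation via interacting environments: Quadratic convergence to Landauer bound}, arXiv:2411.00944.
\bibitem{Gallager} R. G. Gallager, \textit{Information Theory and Reliable Communication} (Wiley, New York, 1968), Sec.~4.5.
\bibitem{SS} N. Shiraishi and K. Saito, Phys. Rev. Lett. \textbf{123}, 110603 (2019).
\bibitem{Seifert} U. Seifert, Phys. Rev. Lett. \textbf{95}, 040602 (2005).
\bibitem{Nulton} J. Nulton, P. Salamon, B. Andresen, and Q. Anmin, J. Chem. Phys. \textbf{83}, 334 (1985).
\bibitem{HanVerdu} T. S. Han and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{39}, 752 (1993).
\bibitem{CT} T. M. Cover and J. A. Thomas, \textit{Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006), Sec.~7.2.
\bibitem{BD} \'E. Brunet and B. Derrida, Phys. Rev. E \textbf{56}, 2597 (1997).
\bibitem{BDMM} \'E. Brunet, B. Derrida, A. H. Mueller, and S. Munier, Phys. Rev. E \textbf{73}, 056126 (2006).
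\end{thebibliography}

\end{document}
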